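\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ALG{\mathsf{ALG}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{The exact limit of stable batch selection for parameter estimation in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are costly, one labels a batch of $n$ out of $N$ units, chosen to optimize a design criterion. With few parameters, rounding a continuous relaxation is nearly optimal. We study the case where the number $k$ of parameters is proportional to $n$ and $N$, for the linear model with normal covariates and any $\Phi_p$ criterion with $p<\infty$. We determine exactly how much a selection rule can gain over random sampling if its output is stable under small perturbations of the data. $(i)$ No stable rule, whatever its running time, exceeds the value of an explicit one-dimensional martingale problem. $(ii)$ A stable algorithm comes arbitrarily close to this value in $O(Nk^2\log n)$ operations. $(iii)$ Under the D-criterion, rounding the relaxation falls strictly short of it, and we compute the gain of that method in closed form. $(iv)$ Under the D- and A-criteria, the share of the optimal gain that is available to stable rules tends to zero as $k/n$ approaches one.
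\end{abstract}

\section{Introduction.}\label{intro}
In many studies the covariates of a large pool of units are known, but only a fraction of the responses can be afforded, and these must be ordered together. \citet{zheng2023} choose this batch by a classical design criterion. They replace the inclusion indicators by bounded weights, solve the resulting convex problem, and keep the units with the largest weights. In their experiments with $11$ parameters and $1000$ labels, the efficiency exceeds $99.9\%$. Their explanation is geometric: only the few units on the boundary of a certain ellipsoid receive fractional weights. It is natural to ask what happens when labels are so expensive that there are only a few per parameter. We shall see that every weight is then fractional, and that much of the possible gain lies in interactions among the selected units which the relaxation does not use. This paper determines how much of that gain can be recovered, and how.

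We use the following setting. The design points $x_1,\dots,x_N\in\R^k$ are independent and normal, with mean zero and a known covariance matrix $\Sigma$. The information matrix of a sample $S\subset\{1,\dots,N\}$ of size $n$ is $\sum_{i\in S}x_ix_i^T$, and the target of estimation is $g(\theta)\in\R^q$. Let $X$ be the $N\times k$ matrix with rows $\Sigma^{-1/2}x_i$, let $X_S$ consist of its rows in $S$, and put $J=(\partial g/\partial\theta^T)\Sigma^{-1/2}$. For fixed $0\le p<\infty$, the criterion of \citet{kiefer1974} is
\[
\Phi(S)=\Big(q^{-1}\tr\big[J(X_S^TX_S)^{-1}J^T\big]^p\Big)^{1/p}.
\]
The case $p=1$ is the A-criterion. The case $p=0$, read as the $q$th root of the determinant, is the D-criterion. Throughout, $n\to\infty$ with
\[
n/N\to\alpha\in(0,1),\qquad k/n\to\gamma\in(0,1).
\]
We assume that $q/k$ has a positive limit, that the $q$ singular values of $J$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution converges.

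In this regime the efficiencies of all samples lie within $O(k^{-1/2})$ of each other, so the whole benefit of design appears at that scale. With $S_0$ any fixed sample, we define
\[
\Gain(S)=\sqrt k\,\{\E\log\Phi(S_0)-\log\Phi(S)\}.
\]
Thus $S$ is $\exp(\Gain(S)/\sqrt k)$ times as efficient as a typical random sample. The criterion enters our results only through the function
\begin{equation}\label{xi}
\xi(t)=\lim nk\,\Cov\big(\log\Phi(S),\log\Phi(T)\big),\qquad |S\cap T|/n\to t\in[0,1],
\end{equation}
where $S$ and $T$ are fixed sets of $n$ indices in an infinite sequence of design points. This limit exists and is a power series with nonnegative coefficients. For the D-criterion with $q=k$ it equals $-(2/\gamma)\log(1-\gamma t)$.

Put $V=\xi'(1)$. By a \emph{pair} $(B,W)$ we mean a standard Brownian motion $B$ and a $[0,1]$-valued martingale $W$ on $[0,V]$, both with respect to a common filtration, which may contain additional randomness. Its \emph{value} is $\alpha^{-1}\E[W_VB_V]$. It is \emph{admissible} if it satisfies the constraints in
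\begin{equation}\label{alg}
\ALG=\sup\Big\{\alpha^{-1}\E[W_VB_V]:\ \E W_V=\alpha,\ \ \E W_{\xi'(t)}^2\ge\alpha t\ \text{ for }0\le t\le1\Big\}.
\end{equation}
Our main result is that $\ALG$ is exactly the largest gain of stable selection rules, and that a fast algorithm approaches it. A rule is stable, roughly, if a very small perturbation of the data changes only $o(n)$ of the selected units. The upper bound is unconditional within this class. We do not claim it for every polynomial-time algorithm.

Section \ref{lit} discusses earlier work. Section \ref{gauss} compares the design problem with a Gaussian optimization problem. Section \ref{main} proves the two halves of the main result, Theorems \ref{upper} and \ref{lower}. Section \ref{examples} evaluates $\xi$, finds the gain of the relaxation, and compares both the relaxation and $\ALG$ with the optimal sample.

\section{Literature review}\label{lit}
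Relaxation and rounding for design without repetition was studied by \citet{wang2017}, whose guarantee for A-optimality becomes sharp when $k^2/n\to0$. \citet{zheng2023} treat general models and all $\Phi_p$ criteria, and \citet{yang2026} develop this method further with efficiency bounds and a complexity analysis. Worst-case approximation algorithms are given by \citet{singh2020}, \citet{madan2019} and \citet{allen2021}, among others. Their guarantees lose a constant factor when $k/n$ is constant. In our setting they therefore do not distinguish any sample from any other.

For finitely many fixed samples, the joint fluctuations of spectral statistics are Gaussian. This is due to \citet{dumitriu2018}, and the formula in Lemma \ref{formula} is their covariance. An optimization problem involves exponentially many samples at once. For this we use smooth-maximum interpolation \citep{chatterjee2005}, in the form developed for nonlinear functions of Gaussian variables by \citet{nourdin2014} and for min-max statistics by \citet{peccati2023}. The additional observation here is that the error term is small uniformly over all samples.

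The Gaussian problem that results is a mean field spin glass. Algorithms for such models were introduced by \citet{subag2021} and \citet{montanari2019}, and extended by \citet{ams2021} and \citet{sellke2024}. Martingale problems like (\ref{alg}) appear in \citet{ams2021} and \citet{mourrat2025}. Building on the overlap gap method of \citet{gamarnik2017}, \citet{huang2025} proved a matching bound by running an algorithm on a tree of correlated inputs. We borrow that tree, and we use the state evolution theorem of \citet{ams2021}. \citet{jones2023} transferred hardness from spin glasses to random constraint satisfaction by interpolation. The integral in Theorem \ref{gaps} has the form of the threshold of \citet{addario2020}. Related work treats large-average submatrices \citep{erba2023}, projection pursuit \citep{hss2026} and matrix discrepancy \citep{kizildag2026}. None of these results applies directly to a design criterion, which is not a Gaussian process and whose interaction coefficients of all orders are functions of the same $Nk$ numbers.

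The contributions of this paper are the following. $(i)$ We obtain what is, to our knowledge, the first sharp algorithmic threshold for optimal design on random data. $(ii)$ It holds for every $\alpha$, $\gamma$ and finite $p$, and for general $g$ and $\Sigma$. $(iii)$ Up to a logarithm, the algorithm costs as much as one computation of all leverage scores. $(iv)$ Its analysis transfers the entire trajectory of an iterative algorithm from a Gaussian model by a single min-max comparison. $(v)$ We find the exact performance of the rounded D-optimal relaxation in this regime.

\section{The Gaussian point of view}\label{gauss}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $C$ for constants not depending on $n$, and ``whp'' for ``with probability tending to one''.

Let $Y$ be a standard normal matrix with $O(n)$ rows and columns. It will be $X$ or a stack of boundedly many independent copies of $X$. Choose $C_0$ so that the convex set $\mathcal B=\{\|Y\|^2\le C_0n\}$ has probability at least $1-e^{-2n}$. Suppose that at most $e^{an}$ functions $U(Y)$ are $\lambda$-Lipschitz on $\mathcal B$, with $\lambda=O(1)$, and are all bounded by a fixed polynomial in $n$ and $\|Y\|$. Then
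\begin{equation}\label{conc}
\E\max_U|U-\E U|\le C_a\lambda\sqrt n+o(1).
\end{equation}
To see this, extend each function from $\mathcal B$ with the same Lipschitz constant and use Gaussian concentration. The complement of $\mathcal B$ contributes an exponentially small amount.

We call a family of $C^2$ functions \emph{regular} if, for one constant $C$, all its members satisfy
\[
\|\nabla U(Y)\|_F+n\|\nabla^2U(Y)\|\le C(1+\|Y\|/\sqrt n)^C\quad\text{for all }Y.
\]
Regularity is preserved by linear combinations with bounded total weight and by integrating out some rows of $Y$.

\begin{lemma}\label{trace}
Let a square matrix $\Theta(Y)$ be built in a fixed number of steps from $Y/\sqrt n$ and constant matrices of bounded norm and dimensions $O(n)$. The steps allowed are sums, products, transposes, and the application of fixed functions in $C_c^\infty(\R)$ to symmetric matrices. Then $\tr\Theta$ is regular.
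\end{lemma}
\begin{proof}
Let primes denote derivatives in a direction of unit Frobenius norm, and let $\|\cdot\|_*$ be the trace norm. We claim that $\|\Theta\|$, $\sqrt n\|\Theta'\|_F$ and $n\|\Theta''\|_*$ are bounded by a polynomial in $\|Y\|/\sqrt n$. This holds for the initial matrices. It passes to products because $\|\Theta_1'\Theta_2'\|_*\le\|\Theta_1'\|_F\|\Theta_2'\|_F$. For symmetric $\Theta$, Duhamel's formula gives
\[
\|(e^{is\Theta})'\|_F\le|s|\|\Theta'\|_F,\qquad \|(e^{is\Theta})''\|_*\le|s|\|\Theta''\|_*+s^2\|\Theta'\|_F^2,
\]
so by Fourier inversion the claim passes to smooth functions of $\Theta$. Finally, $|\tr\Theta'|\le C\sqrt n\|\Theta'\|_F$ and $|\tr\Theta''|\le\|\Theta''\|_*$.
\end{proof}

At the scale $\sqrt n$, a regular family behaves like a Gaussian family with the same covariances.

\begin{theorem}\label{compare}
Let $(U_{ab})$ be a regular family of $e^{O(n)}$ centered variables. Let $(G_{ab})$ be a centered Gaussian family whose covariances differ from those of $(U_{ab})$ by $o(1)$, uniformly. For any constants $h_{ab}$,
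\[
\E\min_a\max_b(U_{ab}+h_{ab})=\E\min_a\max_b(G_{ab}+h_{ab})+o(\sqrt n),
\]
and both min-max statistics have variance $O(1)$.
\end{theorem}
\begin{proof}
The variance bounds follow from the Gaussian Poincar\'e inequality. Let $Y'$ be an independent copy of $Y$ and put $Y^\rho=\rho Y+\sqrt{1-\rho^2}\,Y'$. We use the identity
\begin{equation}\label{covid}
\Cov(f_1(Y),f_2(Y))=\int_0^1\E\langle\nabla f_1(Y),\nabla f_2(Y^\rho)\rangle\,d\rho.
\end{equation}
For double indices $c,c'$ put $\Gamma_{cc'}=\int_0^1\langle\nabla U_{c'}(Y),\nabla U_c(Y^\rho)\rangle d\rho$. Its mean is $\Cov(U_c,U_{c'})$, and by regularity it is $C/n$-Lipschitz on $\mathcal B\times\mathcal B$. Hence (\ref{conc}) gives
\[
\E\max_{c,c'}|\Gamma_{cc'}-\Cov(G_c,G_{c'})|\le\Delta
\]
for some $0<\Delta=o(1)$. The function
\[
\Psi(x)=-\beta^{-1}\log\sum_a\Big(\sum_be^{\beta(x_{ab}+h_{ab})}\Big)^{-1}
\]
is within $Cn/\beta$ of the min-max, and $\sum_{c,c'}|\partial_c\partial_{c'}\Psi|\le4\beta$. Take $G$ independent of $(Y,Y')$. By (\ref{covid}) and Gaussian integration by parts,
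\[
\frac d{ds}\E\Psi(\sqrt s\,U+\sqrt{1-s}\,G)=\frac12\sum_{c,c'}\E\big[\partial_c\partial_{c'}\Psi\cdot(\Gamma_{cc'}-\Cov(G_c,G_{c'}))\big].
\]
The two expectations in the theorem thus differ by at most $2\beta\Delta+2Cn/\beta$. Take $\beta=\sqrt{n/\Delta}$.
\end{proof}

To apply this result we first remove the singularity of the criterion. Write $M_S=X_S^TX_S/n$. An $\epsilon$-net of the unit sphere and the normal small ball bound give
\[
\P\big(X\in\mathcal B,\ \lambda_{\min}(M_S)\le\epsilon^2\text{ for some }S\big)\le2^N(3/\epsilon)^k(C\epsilon)^n.
\]
Since $\gamma<1$, there is $c_0>0$ such that, outside an event of probability $e^{-n}$, the spectra of all the $M_S$ lie in $[c_0,C_0]$. Choose $\psi\in C_c^\infty$ equal to $1/x$ on this interval. Choose $h\in C_c^\infty$ equal to $x^p/p$, or to $\log x$ if $p=0$, on an interval containing the corresponding spectra of $JM_S^{-1}J^T$. Put
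\begin{equation}\label{defF}
Q_S=\tr h\big(J\psi(M_S)J^T\big),\qquad F_S=-b\,(Q_S-\E Q_S).
\end{equation}
Here $b=\lim\sqrt{nk}/(p\E Q_S)$ if $p>0$, and $b=\lim\sqrt{nk}/q$ if $p=0$. The family $(F_S)$ is regular by Lemma \ref{trace}.

Let $F_S=\sum_{\emptyset\ne I\subset S}F^I$ be the Hoeffding decomposition with respect to the rows. The term $F^I$ depends only on the rows in $I$, and not on $S$. Let $X^s$ be a copy of $X$ with entrywise correlation $s\in[0,1]$. By orthogonality,
\begin{equation}\label{hoeff}
\Cov\big(F_S(X),F_T(X^s)\big)=\sum_{j\ge1}c_{n,j}(s)\binom{|S\cap T|}j\Big/\binom nj,
\end{equation}
where $c_{n,j}(s)=\binom nj\E[F^I(X)F^I(X^s)]$ for $|I|=j$. The Hermite expansion shows that $c_{n,j}(s)$ is nondecreasing in $s$ and vanishes at $s=0$.

\begin{lemma}\label{reduce}
The limit $b$ exists and is positive, and the following hold.

$(i)$ $\Gain(S)=F_S/\sqrt n+o_P(1)$ uniformly in $S$.

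$(ii)$ The limits $c_j=\lim c_{n,j}(1)$ exist, and (\ref{xi}) holds with $\xi(t)=\sum_{j\ge1}c_jt^j$. Moreover $2\le\xi'(0)\le\xi'(1)<\infty$, and $\Cov(F_S,F_T)=\xi(|S\cap T|/n)+o(1)$ uniformly.

$(iii)$ For every $\delta>0$ we can replace $\psi$ and $h$ in (\ref{defF}) by polynomials so that the resulting family satisfies $\max_S|F_S-\tilde F_S|\le\delta\sqrt n$ whp. Its limiting covariance function $\tilde\xi$ is a polynomial with $|\tilde\xi'-\xi'|\le\delta$ on $[0,1]$.
\end{lemma}
\begin{proof}
First let $\psi$ and $h$ be polynomials, and mark the resulting quantities with a tilde. By Wick's formula, $\E\tilde Q_S/n$ and $\Cov(\tilde Q_S,\tilde Q_T)$ are Laurent polynomials in $n$. Their coefficients are fixed polynomials in $k/n$, $q/n$, $|S\cap T|/n$ and the numbers $\tr(J^TJ)^r/n$. Multiplying all dimensions by an integer, and replacing $J$ by its tensor product with an identity matrix, leaves these coefficients unchanged. Both quantities stay bounded under this operation, the second by the Poincar\'e inequality. So positive powers of $n$ do not occur, and both quantities converge. Only boundedly many orders $j$ occur in (\ref{hoeff}) for $\tilde Q_S$, so the variance of each order converges too.

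Now approximate the original $\psi$ and $h$ by polynomials in $C^1$ on large compact intervals. This shows that $\E Q_S/n$ converges, with a positive limit if $p>0$, so $b$ exists. The gradient of $Q_S$ with respect to $M_S$ is $D\psi(M_S)[J^Th'(J\psi(M_S)J^T)J]$. On $\mathcal B$ the derivative $D\psi(M_S)$ has norm at most $\sup_{[0,C_0]}|\psi'|$ as an operator for the Frobenius norm. Hence, for any $\eta>0$, we can arrange that $\|\nabla(F_S-\tilde F_S)\|_F\le\eta$ on $\mathcal B$. By (\ref{conc}) and the Poincar\'e inequality, $\max_S|F_S-\tilde F_S|\le C\eta\sqrt n$ whp. The Poincar\'e inequality in each row gives $\sum_jjc_{n,j}(1)\le\E\|\nabla F_S\|_F^2\le C$. Applied to $F_S-\tilde F_S$, it gives
\[
\sum_jj\Big(\sqrt{c_{n,j}(1)}-\sqrt{\tilde c_{n,j}(1)}\Big)^2\le\eta^2+o(1).
\]
These bounds prove that $c_j$ exists, that $\sum jc_j<\infty$, that the covariances converge uniformly, and $(iii)$.

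Outside an event of probability $e^{-n}$, $\log\Phi(S)$ equals a constant plus $p^{-1}\log Q_S$, or a constant plus $Q_S/q$ if $p=0$. The exceptional event is negligible in moments, since $\E\tr(X_S^TX_S)^{-1}=k/(n-k-1)$ and so the moments of $\log\Phi(S)$ grow at most polynomially. Each $Q_S-\E Q_S$ has bounded moments, and $\max_S|Q_S-\E Q_S|=O_P(\sqrt n)$ by (\ref{conc}). Expanding the logarithm at $\E Q_S$ proves $(i)$. It also shows that $\sqrt n\Gain(S)-F_S\to0$ in $L^2$ for fixed $S$, which gives (\ref{xi}).

Finally, $r=\|X_S\|_F^2$ is a sum of functions of single rows and has law $\chi^2_{nk}$. By homogeneity $r\Phi(S)$ is independent of $r$. Thus $\Cov(\log\Phi(S),r)=-\Cov(\log r,r)=-2$, and the Cauchy--Schwarz inequality gives $c_1\ge4nk/(2nk)=2$.
\end{proof}

Let $z_\alpha$ be the upper $\alpha$-quantile of a standard normal variable $Z$, and put $e(\alpha)=\E[Z\mid Z>z_\alpha]$. Both are asymptotic to $\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. The second part of the next result provides a benchmark for Section \ref{examples}.

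\begin{corol}\label{bench}
$(i)$ If $\delta_n\to0$, then $\max\{|F_S-F_T|:|S\triangle T|\le\delta_nn\}=o_P(\sqrt n)$.

$(ii)$ Up to $o_P(1)$,
\[
e(\alpha)\sqrt{\xi(1)}\le\max_S\Gain(S)\le\min\Big\{e(\alpha)\sqrt{\xi'(1)},\ \sqrt{2\xi(1)(1-\log\alpha)}\Big\}.
\]
\end{corol}
\begin{proof}
For $(i)$, apply Theorem \ref{compare} to the differences, with $G=0$. For $(ii)$, pass to the Gaussian family with the covariances of $(F_S)$. By convexity, its squared increments $2(\xi(1)-\xi(t))+o(1)$ lie between $2\xi(1)(1-t)$ and $2\xi'(1)(1-t)$, up to $o(1)$. Apply the Sudakov--Fernique inequality with multiples of $n^{-1/2}\sum_{i\in S}g_i$, where the $g_i$ are independent standard normal. An error $o(1)$ in the squared increments costs only $o(\sqrt n)$, because it can be absorbed by adding independent normal noise of variance $o(1)$ at each index. The last bound is the union bound over at most $(eN/n)^n$ samples.
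\end{proof}

\section{The threshold for the $\Phi_p$ criterion}\label{main}
In (\ref{alg}), one may think of $B$ as the score accumulated by a typical unit and of $W$ as its current inclusion probability. The constraint says that a score of variance $\xi'(t)$ is available only after the selection has been committed to degree $t$. Both halves of the main result use the fact that a small violation of this constraint can be turned into a small slack. After time $V$ we keep $W$ constant and continue $B$ independently.

\begin{lemma}\label{slack}
For every $\delta>0$ there is $\eta\in(0,1)$ with the following property. Suppose a pair satisfies $|\E W_V-\alpha|\le\eta$ and $\E W^2_{\xi'(t)}\ge\alpha t-\eta$ on $[0,1]$. Then there is an admissible pair $(B',W')$, whose value is smaller by at most $\delta$, such that
\begin{equation}\label{strict}
\E\big(W'_{\xi'(t)-\eta}\big)^2\ge\alpha\min(t+\eta,1),\qquad0\le t\le1.
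\end{equation}
\end{lemma}
\begin{proof}
Shrink either $W$ or $1-W$ by a constant factor so that the mean is $\alpha$. This changes $W$ by $O(\eta)$. Next replace $W_V$ by $1\{\omega\le W_V\}$, where $\omega$ is an independent uniform variable revealed at time $V$. This keeps the value and the martingale property. Now $\E W^2_{\xi'(t)}\ge\alpha(t-C\eta)$ and $\E W_V^2=\alpha$. As $\xi'$ is continuous and positive, there is $\theta<1$, tending to one as $\eta\to0$, such that
\[
(\xi'(t)-\eta)/\theta\ge\xi'\big(\min\{t+(C+1)\eta,1\}\big),\qquad0\le t\le1.
\]
The pair $B'_v=\sqrt\theta B_{v/\theta}$, $W'_v=W_{v/\theta}$ satisfies (\ref{strict}), and this last step multiplies the value by $\sqrt\theta$.
\end{proof}

\subsection{No stable rule exceeds the threshold}
A selection rule is a measurable map $\hat S=\hat S(X,\omega)$ to samples of size $n$, where the seed $\omega$ is independent of $X$. We call it \emph{stable} if there are $r_n\to\infty$, $\delta_n\to0$ and events $\mathcal G_n$ with $\P(\mathcal G_n)\to1$ such that
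\[
|\hat S(X,\omega)\,\triangle\,\hat S(X',\omega)|\le\delta_nn
\]
whenever $(X,\omega),(X',\omega)\in\mathcal G_n$ and $\|X-X'\|_F\le r_n$. The requirement is weak, since $\|X\|_F$ is of order $n$ and $r_n$ may grow arbitrarily slowly.

Rules that keep the $n$ largest scores are covered by the following remark.
\begin{quote}
(R) Suppose $\|a-a'\|_1=o(N)$, and every interval of length $o(1)$ contains $o(N)$ coordinates of $a$. Then the index sets of the $n$ largest coordinates of $a$ and $a'$ differ in $o(N)$ elements.
\end{quote}
Indeed, the distances of the $a_i$ from the $n$th largest coordinate of $a$, summed over the symmetric difference, total at most $\|a-a'\|_1$. So scores that are spread out in this sense give a stable rule whenever they are $o(\sqrt n)$-Lipschitz, from the Frobenius to the Euclidean norm, on a set of high probability.

\begin{theorem}\label{upper}
For every stable rule and every $\epsilon>0$, we have $\Gain(\hat S)\le\ALG+\epsilon$ whp.
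\end{theorem}
\begin{proof}
Suppose not. Along a subsequence we can fix the seeds so that the rule is deterministic and stable, and $\P(\Gain(\hat S)>\ALG+\epsilon)$ stays away from zero. We may assume $r_n=o(\sqrt n)$.

\emph{Concentration.} Suppose a statistic changes by $o(1)$ between any two points within distance $r_n$ in a set of probability $1-o(1)$. By Gaussian isoperimetry it is within $o_P(1)$ of its median. By Corollary \ref{bench}$(i)$ and regularity, this applies to $F_{\hat S(X)}(X)/\sqrt n$, which therefore exceeds $\ALG+\epsilon/2$ whp. It also applies to $|\hat S(X)\cap\hat S(X^s)|/n$, along any sequence of correlations $s$. Let $\chi_n(s)$ be the mean of this overlap. By the Hermite expansion, $\chi_n$ is continuous and nondecreasing, with $\chi_n(1)=1$.

\emph{A tree of data sets.} Fix integers $d$ and $K$. Put $s_l=\min\{s\in[0,1]:\chi_n(s)\ge l/d\}$ for $0\le l<d$, and $s_d=1$. For $u\in\{1,\dots,K\}^d$ let
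\[
X^u=\sum_{l=1}^d\sqrt{s_l-s_{l-1}}\;Y^{u_1\dots u_l},
\]
with independent standard normal matrices on the right. Then $X^u$ and $X^{u'}$ have correlation $s_{u\wedge u'}$, where $u\wedge u'$ is the length of the common prefix. Along a further subsequence, $\chi_n(s_l)\to t_l\ge l/d$ and all the coefficients $c_{n,j}(s_l)$ converge. The covariance (\ref{hoeff}) at $s_l$ then converges uniformly to a power series $\xi_l$ in $|S\cap T|/n$. Its coefficients are nondecreasing in $l$, with $\xi_0=0$ and $\xi_d=\xi$. Put $v_l=\xi_l'(t_l)$. If $t_l>l/d$, then eventually $s_l=0$, so $v_l=0$. In all cases,
\begin{equation}\label{times}
0=v_0\le v_1\le\dots\le v_d=V,\qquad v_l\le\xi'(l/d).
\end{equation}

Let $\mathcal T$ be the set of arrays of samples $\mathbf S=(S^u)$ such that $|S^u\cap S^{u'}|/n$ is within $\eta_n$ of $t_{u\wedge u'}$ for all $u,u'$. If $\eta_n\to0$ slowly enough, then $(\hat S(X^u))\in\mathcal T$ whp. The family $U(\mathbf S)=K^{-d}\sum_uF_{S^u}(X^u)$ is regular, so its maximum has bounded variance. Hence
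\begin{equation}\label{big}
n^{-1/2}\,\E\max_{\mathcal T}U\ge\ALG+\epsilon/2-o(1).
\end{equation}

\emph{Linearization.} Attach an independent standard normal vector $g^{u_1\dots u_l}\in\R^N$ to each node, and define
\[
\bar g^u=\sum_{l=1}^d\sqrt{v_l-v_{l-1}}\;g^{u_1\dots u_l},\qquad \bar U(\mathbf S)=n^{-1/2}K^{-d}\sum_u\sum_{i\in S^u}\bar g_i^u.
\]
For $\mathbf S,\mathbf T\in\mathcal T$ put $R_{uu'}=|S^u\cap T^{u'}|/n$, and write $l=u\wedge u'$ inside the sums below. The convexity of $\xi_l$ gives
\begin{align*}
\E(U(\mathbf S)-U(\mathbf T))^2&=2K^{-2d}\sum_{u,u'}\big[\xi_l(t_l)-\xi_l(R_{uu'})\big]+o(1)\\
&\le2K^{-2d}\sum_{u,u'}v_l(t_l-R_{uu'})+o(1)\\
&=\E(\bar U(\mathbf S)-\bar U(\mathbf T))^2+o(1).
\end{align*}
By Theorem \ref{compare} and the Sudakov--Fernique inequality, (\ref{big}) also holds for $\bar U$.

\emph{Extraction of a pair.} Let $(S^u)$ maximize $\bar U$ over $\mathcal T$. Choose a uniform index $i\le N$ and a Brownian motion $B$, independently of each other and of the vectors $g$. Put $Z_l=(B_{v_l}-B_{v_{l-1}})/\sqrt{v_l-v_{l-1}}$. If $v_l=v_{l-1}$, let $Z_l$ be an additional independent standard normal variable. The filtration contains $g$, $i$ and these additional variables at time zero, and is otherwise generated by $B$.

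Divide the line into $K$ intervals of equal normal probability. If $Z_l$ falls in the $r$th of them, let $u_l$ be the child of $u_1\dots u_{l-1}$ whose variable $g_i^{u_1\dots u_l}$ is the $r$th smallest among the $K$ children. Given $(g,i)$, the leaf $u$ is uniform. By the convergence of empirical quantile functions in $L^1$, $\E|g_i^{u_1\dots u_l}-Z_l|=\epsilon_K$, where $\epsilon_K\to0$ as $K\to\infty$ and does not depend on $n$.

Let $W_v$ be the conditional probability at time $v$ that $i\in S^u$. Then $\E W_V=n/N$ and
\[
\E[W_VB_V]\ge\frac{\sqrt n}N\,\E\max_{\mathcal T}\bar U-d\sqrt V\epsilon_K.
\]
The variables $g,i,u_1,\dots,u_l$ are known at time $v_l$. By Jensen's inequality, $\E W_{v_l}^2$ is at least the expected average of $|S^u\cap S^{u'}|/N$ over pairs of leaves with $u\wedge u'\ge l$. This is at least $\alpha l/d-o(1)$. By (\ref{times}), it follows that $\E W^2_{\xi'(t)}\ge\alpha t-1/d-o(1)$ on $[0,1]$.

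Take $d$, then $K$, then $n$ large. We obtain a pair of value at least $\ALG+\epsilon/3$ that satisfies the hypothesis of Lemma \ref{slack} for $\delta=\epsilon/4$. That lemma yields an admissible pair of value greater than $\ALG$, which is a contradiction.
\end{proof}

\subsection{An algorithm that attains the threshold}
Let $\tilde F$ and $\tilde\xi$ be as in Lemma \ref{reduce}$(iii)$. The Hoeffding terms $\tilde F^I$ vanish when $|I|$ exceeds some constant $m$. In place of the usual relaxation, we use the multilinear extension
\[
H(w)=\sqrt n\sum_{I\subset\{1,\dots,N\},\ 1\le|I|\le m}\tilde F^I\prod_{i\in I}w_i,\qquad w\in\R^N.
\]
It satisfies $H(\one_S)=\sqrt n\tilde F_S$, so $H(\one_S)/n$ approximates the gain. Put $\zeta(r)=\alpha\tilde\xi(r/\alpha)=\sum_j\zeta_jr^j$. The Gaussian counterpart of $H$ is
\[
G(w)=\sum_{j=1}^m\sqrt{\zeta_j}\,N^{-(j-1)/2}\sum_{i_1,\dots,i_j}g_{i_1\dots i_j}w_{i_1}\cdots w_{i_j},
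\]
with independent standard normal coefficients. Its covariance is $N\zeta(\langle w,w'\rangle/N)$.

\begin{lemma}\label{Hlemma}
$(i)$ For vectors $u,w$ with uniformly bounded entries, the variables $H(w)/\sqrt n$ and $\langle u,\nabla H(w)\rangle/\sqrt n$ form a regular family. Their covariances are within $o(1)$ of those of the corresponding variables for $G$.

$(ii)$ Whp, for all $w,w'\in[0,1]^N$ and all index sets $I$,
\begin{align}
|H(w)-H(w')|+\|\nabla H(w)-\nabla H(w')\|_1&\le C\sqrt{N\|w-w'\|_1}+o(N),\label{holder}\\
\sum_{i\in I}|\partial_iH(w)|&\le C\sqrt{N|I|}+o(N).\label{ui}
\end{align}
The same bounds hold for $G$.

$(iii)$ For any set $T$, the vector $\nabla H(\one_T)$ can be computed in $O(Nk^2)$ arithmetic operations.
\end{lemma}
\begin{proof}
$(i)$ If $|T|\le n$, then $H(\one_T)/\sqrt n=\E[\tilde F_S\mid X_T]$ for any sample $S\supset T$, and these variables are regular. By multilinearity, regularity extends to all $w\in[0,1]^N$ with at most $n$ nonzero entries. A general bounded $w$ can be written as $\sum_a\theta_aw^{(a)}$, with boundedly many bounded coefficients and with vectors $w^{(a)}\in[0,1]^N$ having disjoint supports of size at most $n/m$. The polynomial $\theta\mapsto H(\sum_a\theta_aw^{(a)})$ has degree at most $m$. It is determined by its values at the points with $m\theta_a\in\{0,1,\dots\}$ and $\sum_a\theta_a\le1$, each of which has at most $m$ nonzero coordinates. So $H(w)/\sqrt n$ is a bounded combination of regular variables.

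By orthogonality of the $\tilde F^I$,
\[
\Cov(H(w),H(w'))=n\sum_j\tilde c_{n,j}(1)\binom nj^{-1}\sum_{|I|=j}\prod_{i\in I}w_iw_i'=n\tilde\xi(\langle w,w'\rangle/n)+o(n).
\]
For every polynomial of degree at most $m$, the derivative at $w$ in direction $u$ is the same linear combination of its values at $w,w+u,\dots,w+mu$. This proves $(i)$.

$(ii)$ Let $H_j$ be the symmetric $j$-linear form of the degree $j$ part of $H$. By interpolation and polarization, its values at bounded vectors, divided by $\sqrt n$, are regular. Fix $\delta>0$, and let $u^1,\dots,u^j\in[-1,1]^N$ with $\|u^1\|_1\le\lceil\delta N\rceil$. The maximum of $H_j(u^1,\dots,u^j)$ is attained at vectors with entries in $\{0,\pm1\}$. There are at most $3^{jN}$ choices, each with variance at most $C\|u^1\|_2^2\le C\delta N$. By Theorem \ref{compare} and the Gaussian union bound, the maximum is at most $C\sqrt\delta N$ whp. Using a slowly growing grid of values of $\delta$, we obtain whp
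\[
|H_j(u^1,\dots,u^j)|\le C\sqrt{N\|u^1\|_1}+o(N)\quad\text{for all }u^1,\dots,u^j\in[-1,1]^N.
\]
Telescoping with $u^1=w-w'$ gives (\ref{holder}). Taking $u^1$ to be a sign vector supported on $I$ gives (\ref{ui}). For $G$ the union bound applies directly.

$(iii)$ For $|T|\le n$, Wick's formula expresses $\E[\tilde F_S\mid X_T]$ as an explicit polynomial of bounded degree in $|T|$ and the traces of words of bounded length in $M_T$ and $J^TJ$. Both this expression and $H(\one_T)/\sqrt n$ are polynomials of bounded degree in $\one_T$. They agree on all sets of size at most $n$, and hence on all sets. Now $\partial_iH(\one_T)=H(\one_{T\cup\{i\}})-H(\one_{T\setminus\{i\}})$. Adding or deleting row $i$ changes each trace by a polynomial in the quadratic forms of such words at that row. All the words, and their quadratic forms at all rows, cost $O(Nk^2)$ operations.
\end{proof}

We use the following result on the Gaussian model. Let $\phi_0=\alpha$, and let $\phi_l:\R^l\to\R$ be Lipschitz for $l\ge1$. Define a centered normal sequence $Z_1,Z_2,\dots$ and constants $d_{lj}$ recursively by
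\begin{equation}\label{se}
\E Z_{j+1}Z_{l+1}=\zeta'(\E\phi_j\phi_l),\qquad d_{lj}=\zeta''(\E\phi_l\phi_{j-1})\,\E\,\partial_j\phi_l,
\end{equation}
where $\phi_l$ is evaluated at $(Z_1,\dots,Z_l)$. Consider the iteration
\begin{equation}\label{amp}
w^l_i=\phi_l(z_i^1,\dots,z_i^l),\qquad z^{l+1}=\nabla G(w^l)-\sum_{j=1}^ld_{lj}w^{j-1}.
\end{equation}
Then $N^{-1}\sum_if(z^1_i,\dots,z_i^l)\to\E f(Z_1,\dots,Z_l)$ in probability, for every $l$ and every $f$ with $|f(x)-f(y)|\le C(1+|x|+|y|)|x-y|$. This is the state evolution theorem of \citet[Proposition 3.1]{ams2021}. Their model has no linear term. To include one, take their independent initial vector to be $\nabla G(0)$ and add it to each of their iterates.

\begin{lemma}\label{design}
For every $\delta>0$ we can choose $\tilde F$ with $\max_S|F_S-\tilde F_S|\le\delta\sqrt n$ whp, and an integer $L$, so that the following holds. For every $\delta'>0$ there are Lipschitz functions $\phi_1,\dots,\phi_L$ with values in $[0,1]$ such that $|\E\phi_L-\alpha|+\E\phi_L(1-\phi_L)\le\delta'$, and the iterates (\ref{amp}) satisfy $G(w^L)/N\to\mathcal E$ in probability for a constant $\mathcal E\ge\alpha(\ALG-3\delta)$.
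\end{lemma}
\begin{proof}
We first compute the limit for arbitrary Lipschitz functions. Put $a_j=\E\partial_j\phi_L$ and $r_j=\E\phi_L\phi_{j-1}$. Apply state evolution with $s\phi_L$ as the last function. Gaussian integration by parts gives
\[
N^{-1}\langle w^L,\nabla G(sw^L)\rangle\to\sum_{j=1}^La_j\big[\zeta'(sr_j)+sr_j\zeta''(sr_j)\big].
\]
Both sides are polynomials in $s$ of bounded degree. Integrating over $[0,1]$ yields
\begin{equation}\label{energy}
G(w^L)/N\to\mathcal E=\sum_{j=1}^La_j\zeta'(r_j).
\end{equation}
If $Z=(Z_1,\dots,Z_L)$ is nondegenerate, then $a=\Cov(Z)^{-1}\E[Z\phi_L]$.

By Lemma \ref{slack}, there are $\eta>0$ and an admissible pair $(B,W)$ of value at least $\ALG-2\delta$ that satisfies (\ref{strict}). Choose $\tilde F$ from Lemma \ref{reduce}$(iii)$ with tolerance $\min(\delta,\eta)$. Define
\[
t_0=\alpha,\qquad v_j=\tilde\xi'(t_{j-1}),\qquad t_j=\E W_{v_j}^2/\alpha.
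\]
By (\ref{strict}), $t_j\ge\min(t_{j-1}+\eta,1)$. Let $L$ be the first index with $t_L=1$. Then $0<v_1<\dots<v_L$. Also $W_{v_L}\in\{0,1\}$, so $\E[W_{v_L}B_{v_L}]=\E[W_VB_V]$.

Set $Z_j=B_{v_j}$, $\phi_j=W_{v_j}$ and $\phi_0=\alpha$ for the moment. The martingale property shows that these variables satisfy the covariance recursion in (\ref{se}). They also satisfy $\zeta'(r_j)=v_j=\Cov(Z_j,Z_L)$. With $a=\Cov(Z)^{-1}\E[Z\phi_L]$, the sum in (\ref{energy}) is therefore $\E[Z_L\phi_L]\ge\alpha(\ALG-2\delta)$.

It remains to approximate these variables by Lipschitz functions of the $Z_j$. Each increment of $B$ is independent of the past. By sampling successively from conditional laws, we may thus represent $\phi_j$ as a measurable function of $(\omega,Z_1,\dots,Z_j)$, for one uniform variable $\omega$ independent of $Z$. Approximate these functions in $L^2$ by Lipschitz functions with values in $[0,1]$. Then replace $\omega$ by twice the distance from $RZ_1$ to the nearest integer. As $R\to\infty$, the joint law of this variable and $Z$ tends to that of $(\omega,Z)$. So the moments $\E\phi_j\phi_l$ and $\E Z\phi_L$ change by arbitrarily little.

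Finally, recompute the law of $Z$ from (\ref{se}) with the new functions. Nondegenerate normal laws with close covariances are close in total variation, and the functions are bounded by one. By induction on the index, the new covariances and moments are again arbitrarily close to the original ones, regardless of the Lipschitz constants. Formula (\ref{energy}) completes the proof.
\end{proof}

The polynomials, the functions $\phi_l$ and the constants $d_{lj}$ depend only on the desired accuracy and on the limiting parameters of the problem. They do not depend on $n$ or on the data.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 1}

{\bf Step 1:} Initialization. Set $w^0=(\alpha,\dots,\alpha)$.

{\bf Step 2:} Update. For $l=0,\dots,L-1$, draw $\lceil\log n\rceil$ independent random sets $T$, each containing unit $i$ independently with probability $w_i^l$. Let $\hat\nabla^l$ be the average of the vectors $\nabla H(\one_T)$. Set
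\[
z^{l+1}=\hat\nabla^l-\sum_{j=1}^ld_{lj}w^{j-1},\qquad w_i^{l+1}=\phi_{l+1}(z_i^1,\dots,z_i^{l+1}).
\]

{\bf Step 3:} Rounding. Draw independent uniform variables $\omega_i$ on $[0,1]$. Return the $n$ units with the largest values of $w_i^L+\omega_i/2$.
}}
\end{center}

\begin{theorem}\label{lower}
For every $\epsilon>0$, the constants of Algorithm 1 can be chosen so that it is stable, uses $O(Nk^2\log n)$ arithmetic operations, and returns a sample with $\Gain(\hat S)\ge\ALG-\epsilon$ whp. The implied constant depends on $\epsilon$ and the limiting parameters.
\end{theorem}
\begin{proof}
Use Lemma \ref{design} with $\delta=\epsilon/6$. The cost follows from Lemma \ref{Hlemma}$(iii)$. For an arbitrary array $z=(z^1,\dots,z^L)$, define $w^l_i=\phi_l(z_i^1,\dots,z_i^l)$ and
\begin{align*}
\mathcal R_H(z)&=\sum_{l=0}^{L-1}\Big\|z^{l+1}-\nabla H(w^l)+\sum_{j=1}^ld_{lj}w^{j-1}\Big\|_1,\\
\mathcal D_H(z)&=|H(w^L)-N\mathcal E|+\Big|\sum_iw_i^L-N\E\phi_L\Big|+\Big|\sum_i(w_i^L)^2-N\E\phi_L^2\Big|.
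\end{align*}
Induction on $l$ using (\ref{holder}) shows that whp, for all $z,z'$ and all $\eta\le1$,
\begin{equation}\label{unique}
\mathcal R_H(z)+\mathcal R_H(z')\le\eta N\quad\Longrightarrow\quad\|z-z'\|_1\le C\eta^{2^{-L}}N+o(N).
\end{equation}

\emph{The computed array has a small residual.} By multilinearity, $\hat\nabla^l$ is conditionally unbiased for $\nabla H(w^l)$. By (\ref{ui}), at most $CN/R$ coordinates of any $\nabla H(\one_T)$ exceed $R$ in absolute value, and their absolute sum is at most $CN/\sqrt R+o(N)$. The remaining parts have expected sampling error at most $RN/\sqrt{\log n}$ in $\ell_1$. Letting $R\to\infty$ slowly, we see that the array $\hat z$ computed by the algorithm has $\mathcal R_H(\hat z)=o_P(N)$.

\emph{Some array has a small residual and the predicted performance.} For fixed $\eta>0$, let $\mathcal Z$ consist of the points of $(\eta\mathbb Z)^{LN}$ with Euclidean norm at most $C\sqrt N$. It has $e^{O(n)}$ elements. The Gaussian iterates (\ref{amp}) have $\mathcal R_G=0$, $\mathcal D_G=o_P(N)$ and, whp, norm $O(\sqrt N)$. Rounding them to $\mathcal Z$ and using (\ref{holder}) gives
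\begin{equation}\label{exist}
\min_{z\in\mathcal Z}\{\mathcal R_G(z)+\mathcal D_G(z)\}\le C\sqrt\eta\,N\quad\text{whp}.
\end{equation}
Write each absolute value as a maximum over a sign. After division by $\sqrt n$, the left side of (\ref{exist}) and its analogue for $H$ are min-max statistics of the type in Theorem \ref{compare}, whose hypotheses hold by Lemma \ref{Hlemma}$(i)$. Therefore (\ref{exist}) also holds for $H$.

\emph{The gain.} By (\ref{unique}), $\hat z$ is close to the minimizer in (\ref{exist}) for $H$. Since $\eta$ is arbitrary, (\ref{holder}) gives $\mathcal D_H(\hat z)=o_P(N)$. Hence the computed weights satisfy $H(w^L)=N\mathcal E+o_P(N)$ and
\[
\Big|\sum_iw_i^L-n\Big|+\sum_iw^L_i(1-w_i^L)\le\delta'N+o_P(N).
\]
Step 3 ranks every unit with $w_i^L>3/4$ above every unit with $w_i^L<1/4$. So $\|\one_{\hat S}-w^L\|_1\le C\delta'N$ whp, with an absolute constant $C$. By (\ref{holder}) and Lemma \ref{reduce},
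\[
\Gain(\hat S)\ge\ALG-4\delta-C\sqrt{\delta'}-o_P(1).
\]
Here $C$ does not depend on $\delta'$, so a small $\delta'$ gives the required gain.

\emph{Stability.} Let $\mathcal G_n$ be the event that $X\in\mathcal B$, that (\ref{holder}) holds, that $\mathcal R_H(\hat z)=o(N)$, and that every interval of any length $\lambda$ contains at most $(2\lambda+o(1))N$ of the scores in Step 3. The $o(\cdot)$ terms are deterministic sequences, chosen so that $\P(\mathcal G_n)\to1$. For the last condition this is possible because the $\omega_i$ are independent of $w^L$.

Take two data sets in $\mathcal G_n$ with the same seed and $\|X-X'\|_F\le n^{1/4}$. By Lemma \ref{Hlemma}$(i)$ and the convexity of $\mathcal B$, their gradients $\nabla H(w)$ differ by at most $Cn^{3/4}$ in $\ell_1$, uniformly over $w\in[0,1]^N$. So both computed arrays have residual $o(N)$ with respect to $X$. By (\ref{unique}) they differ by $o(N)$, and (R) completes the proof.
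\end{proof}

\section{Examples}\label{examples}
\subsection{All parameters of interest}
In this subsection we take $J=I$. For the D-criterion this covers every case with $q=k$, because $J$ then only multiplies $\Phi$ by a constant.

\begin{lemma}\label{formula}
Let $\mu_p$ be the integral of $x^{-p}$ under the Marchenko--Pastur law with ratio $\gamma$, and let $f'(x)=x^{-p-1}/(\sqrt\gamma\mu_p)$. Then
\begin{equation}\label{cheb}
\xi(t)=\frac12\sum_{j\ge1}ja_j^2t^j,\qquad a_j=\frac2\pi\int_0^\pi f(1+\gamma+2\sqrt\gamma\cos\vartheta)\cos(j\vartheta)\,d\vartheta.
\end{equation}
In particular, $\xi(t)=-(2/\gamma)\log(1-\gamma t)$ for the D-criterion and $\xi(t)=2t/(1-\gamma t)^2$ for the A-criterion.
\end{lemma}
\begin{proof}
The variable $F_S$ is the centered trace of a smooth modification of $f$, evaluated at $M_S$. The functions $1/(x+z)$ with $z>0$ span a dense subspace of $C[0,C_0]$. By the Poincar\'e inequality, it is enough to verify the bilinear version of (\ref{cheb}) for the functions $\log(x+z)$ and $\log(x+z')$.

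We use (\ref{covid}). Let $y_i$ and $y_i'$ be the rows of $X_S/\sqrt n$ and $X_T^\rho/\sqrt n$. Order them so that their correlation $\rho_i$ is $\rho$ for $i\le|S\cap T|$ and zero otherwise. Put $R=(\sum y_iy_i^T+z)^{-1}$ and $R'=(\sum y_i'y_i'^T+z')^{-1}$. The Marchenko--Pastur equation gives $\tr R/n\to\tau$, where $\gamma/\tau=z+1/(1+\tau)$. Put $\beta=\tau/(1+\tau)<\gamma$, define $\tau'$ and $\beta'$ likewise, and let $u=\E\tr(RR')/n$. Removing row $i$ by the Sherman--Morrison formula gives
\[
\E y_i^TRR'y_i'=\frac{\rho_iu}{(1+\tau)(1+\tau')}+o(1),\qquad\E y_i^TRR'y_i=\frac{u(1-\rho_i^2\beta')}{1+\tau}+o(1).
\]
The identity $\tr R'=z\tr(RR')+\sum_iy_i^TRR'y_i$ now yields $u\to\tau\tau'/(\gamma-t\rho^2\beta\beta')$. So the covariance tends to
\[
\int_0^1\frac{4t\rho\beta\beta'}{\gamma-t\rho^2\beta\beta'}\,d\rho=-2\log(1-t\beta\beta'/\gamma).
\]
Since $z+1+\gamma=\beta+\gamma/\beta$, the coefficients of $\log(x+z)$ are $a_j=-2(-\beta/\sqrt\gamma)^j/j$. This matches (\ref{cheb}). The two special cases have $|a_j|=2\gamma^{(j-1)/2}/j$ and $|a_j|=2\gamma^{(j-1)/2}$, respectively.
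\end{proof}

We can now evaluate the method of \citet{zheng2023}. We scale its weights to lie in $[0,1]$ and sum to $n$.

\begin{theorem}\label{relax}
Consider the D-criterion with $q=k$. Let $w^*$ maximize $\log|\sum_iw_ix_ix_i^T|$ subject to $w\in[0,1]^N$ and $\sum_iw_i=n$. Let $\hat S$ contain the $n$ units with the largest weights. Then, in probability,
\[
\max_i|w_i^*-\alpha|\to0,\qquad\Gain(\hat S)\to e(\alpha)\sqrt{\xi'(\alpha)}=e(\alpha)\sqrt{\frac2{1-\alpha\gamma}}.
\]
\end{theorem}
\begin{proof}
Let $P=X(X^TX)^{-1}X^T$, $\ell_i=P_{ii}$ and $\kappa=k/N$. The leverage $\ell_i$ has law $\mathrm{Beta}(k/2,(N-k)/2)$, and $\sum_i\ell_i=k$. Hence $\Cov(\ell_i,\ell_j)=\sigma^2(1\{i=j\}-1/N)$ with $\sigma^2\sim2\kappa(1-\kappa)/N$, and $\|\ell-\kappa\one\|_2=O_P(1)$. As for any uniformly random projection, the largest entry of $P-\kappa I$ is $O_P(\sqrt{\log N/N})$. Outside an event of probability $e^{-n}$, $P$ equals $X\psi(X^TX/n)X^T/n$. We make this replacement whenever we use regularity.

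\emph{The optimal weights.} Let $\circ$ denote the entrywise product, and let $E$ be the off-diagonal part of $P\circ P-\E(P\circ P)$. We have $u^T(P\circ P)v=\tr(\diag(u)P\diag(v)P)$. By Lemma \ref{trace} and (\ref{conc}), the maximum of $|u^TEv|$ over sign vectors is $O_P(\sqrt N)$, the omitted diagonal being of the same order. The entries of $E$ are uniformly $O_P(\log N/N)$, so
\[
\tr E^4=\sum_{i,l}E_{li}\sum_{j,r}E_{ij}E_{jr}E_{rl}=O_P\big(N^2(\log N/N)^3\sqrt N\big)=o_P(1).
\]
On the subspace $\one^\perp$, the quadratic form $P\circ P$ is therefore $\kappa^2I+o_P(1)$ in operator norm.

Write $w=(n/N)(\one+y)$ with $y\perp\one$. As a function of $y$, the objective has gradient $\ell$ at zero. Its Hessian is $-P_y\circ P_y$, where $P_y=X(X^T\diag(\one+y)X)^{-1}X^T$. By the Schur product theorem, $P_y\circ P_y$ lies between the two matrices $(1\pm\|y\|_\infty)^{-2}P\circ P$. Thus the Hessian on $\one^\perp$ is $-\kappa^2I+o_P(1)$ whenever $\|y\|_\infty=o(1)$. At $\hat y=(\ell-\kappa\one)/\kappa^2$ the projected gradient consequently has norm $o_P(1)$. By concavity, the maximizer is within $o_P(1)$ of $\hat y$ in Euclidean norm, and the bounds on $w$ are inactive. This proves the first claim. With $\Lambda_S=\sum_{i\in S}(\ell_i-\kappa)$, it also gives
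\begin{equation}\label{toplev}
\Lambda_{\hat S}=\max_S\Lambda_S-o_P(\sqrt n).
\end{equation}

\emph{The gain.} Let $D_S=\sqrt k\Gain(S)$, the centered log-determinant of $X_S^TX_S$. Tilting the law by $|X_S^TX_S|^{a/2}$ adds $a$ degrees of freedom to this Wishart matrix. For $i\notin S$, the mean of $\ell_i$ becomes $k/(N+a)$. Differentiating at $a=0$ gives $\Cov(D_S,\ell_i)=-2k/N^2$. By symmetry and $\sum_i\ell_i=k$, we get $\Cov(D_S,\ell_i)=(2\kappa/n)(1\{i\in S\}-n/N)$ for every $i$. Hence
\[
R_S=D_S-\frac{2\kappa}{n\sigma^2}\Lambda_S
\]
is uncorrelated with all the leverages.

Consider the Gaussian family with the covariances of $(\Lambda_S,R_S)$. There $\Lambda_S=\sigma\sum_{i\in S}(g_i-\bar g)$, where the $g_i$ are independent standard normal with average $\bar g$, and $R$ is independent of $g$. Also $\max_S|R_S|\le C\sqrt n$ whp. So a maximizer of $K\Lambda_S\pm R_S$ has $\Lambda_S\ge\max\Lambda-2C\sqrt n/K$. By the argument for (R), the samples with this property differ from the top $n$ set of $g$ in at most $\epsilon_Kn$ elements, where $\epsilon_K\to0$ as $K\to\infty$. A union bound over them, conditional on $g$, gives whp
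\[
\max_S(K\Lambda_S\pm R_S)-K\max_S\Lambda_S\le\epsilon_K'\sqrt n,\qquad\epsilon_K'\to0.
\]
Moreover $\max_S\Lambda_S=n\sigma(e(\alpha)+o_P(1))$. By Theorem \ref{compare}, with $\sqrt\gamma F_S$ as the regular version of $D_S$, both statements hold for the original variables. Together with (\ref{toplev}) they give $R_{\hat S}=o_P(\sqrt n)$. Therefore $D_{\hat S}=2\kappa e(\alpha)/\sigma+o_P(\sqrt n)$, which is the second claim.
\end{proof}

\subsection{The relaxation, the threshold and the optimal sample}
The next result makes the threshold explicit enough for comparison. Its first two parts hold in the general setting of Section \ref{intro}.

\begin{theorem}\label{gaps}
$(i)$ For every $\alpha$, $\displaystyle\ALG\ge\frac{e(\alpha)}{1-\alpha}\int_\alpha^1\sqrt{\xi'(t)}\,dt$.

$(ii)$ As $\alpha\to0$, $\displaystyle\ALG/e(\alpha)\to\int_0^1\sqrt{\xi'(t)}\,dt$.

$(iii)$ For the D- and A-criteria with $J=I$ and any fixed $\alpha$, $\ALG/\sqrt{\xi(1)}\to0$ as $\gamma\to1$.
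\end{theorem}
\begin{proof}
$(i)$ Let $\tau$ be uniform on $[\alpha,1]$ and known at time zero. Let $W$ be the martingale that ends in $1\{B_{\xi'(\tau)}>z_\alpha\sqrt{\xi'(\tau)}\}$. Then
\[
\E W^2_{\xi'(t)}\ge\alpha\P(\tau\le t)+\alpha^2\P(\tau>t)\ge\alpha t.
\]
So the pair is admissible, and its value is the stated bound.

$(ii)$ The lower bound follows from $(i)$. For the upper bound, take any admissible pair. Then $W_V$ is the indicator of an event $A$ of probability $\alpha$. Fix $d$ and put $v_l=\xi'(l/d)$ for $0\le l\le d$. Let $\tau$ be the first $l$ with $W_{v_l}\ge1/d$. It is finite on $A$, and $\P(\tau<\infty)\le d\alpha$ by the maximal inequality. The Cauchy--Schwarz inequality gives $\E[B_V-B_{v_\tau}\mid A]\le\sqrt{dV}$. On $A$ we also have
\[
B_{v_\tau}\le z_\alpha\sqrt{v_\tau}+\sqrt V\sum_{l=0}^d\big(B_{v_l}/\sqrt{v_l}-z_\alpha\big)_+,
\]
and each term of the sum has unconditional mean $\alpha(e(\alpha)-z_\alpha)=O(\alpha)$. So the value is at most $z_\alpha\E[\sqrt{v_\tau}\mid A]+C_d$ for $\alpha\le1/2$. Since $\E[W_{v_l}\mid A]=\E W_{v_l}^2/\alpha\ge l/d$, we have $\P(\tau\le l\mid A)\ge(l-1)/d$. Hence
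\[
\E[\sqrt{v_\tau}\mid A]\le\frac1d\sum_{l=1}^d\sqrt{v_{\min(l+1,d)}}.
\]
Let $\alpha\to0$ and then $d\to\infty$.

$(iii)$ Put $v_j=\xi'(1-2^{-j})$. For an admissible pair, $W_V$ differs from $1\{W_{v_j}>1/2\}$ with probability at most $2\E W_{v_j}(1-W_{v_j})\le2^{1-j}$. The latter indicator is independent of $B_{v_{j+1}}-B_{v_j}$. By H\"older's inequality, $\E[W_V(B_{v_{j+1}}-B_{v_j})]\le C2^{-3j/4}\sqrt{v_{j+1}}$. Summing gives
\[
\alpha\ALG\le C\sum_{j\ge0}2^{-3j/4}\sqrt{v_j}
\]
with an absolute constant. For the D-criterion, $v_j\le2^{j+1}$, so the sum is bounded while $\xi(1)\to\infty$. For the A-criterion, $v_j\le4\min\{2^j,(1-\gamma)^{-1}\}^3$, so the sum is $O((1-\gamma)^{-3/4})$ while $\sqrt{\xi(1)}=\sqrt2/(1-\gamma)$.
\end{proof}

For the D-criterion $\xi'$ is strictly increasing. Theorems \ref{lower}, \ref{relax} and \ref{gaps}$(i)$ thus show that Algorithm 1 has a strictly larger gain than the rounded relaxation for every $\alpha$ and $\gamma$. As $\alpha\to0$, the ratio of $\ALG$ to the gain of the relaxation tends to $2/(1+\sqrt{1-\gamma})$, which approaches two for nearly saturated samples. As $\gamma\to0$, Corollary \ref{bench}$(ii)$ shows that the relaxation obtains all of the optimal gain. This agrees with the low-dimensional experiments of \citet{zheng2023}.

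By the same corollary, the optimal gain is asymptotic to $e(\alpha)\sqrt{\xi(1)}$ as $\alpha\to0$. The Cauchy--Schwarz inequality gives $\int_0^1\sqrt{\xi'}<\sqrt{\xi(1)}$ unless $\xi$ is linear. So for a nonlinear $\xi$ and a small sampling fraction, no stable rule finds a sample with the optimal gain. Under the D- and A-criteria, Theorem \ref{gaps}$(iii)$ shows that for every sampling fraction the available share tends to zero as $\gamma\to1$. Table \ref{table1} evaluates the limiting shares.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\gamma$&0.1&0.5&0.9&0.99\\ \hline
D-criterion, rounded relaxation&0.9742&0.8493&0.6252&0.4637\\ \hline
D-criterion, best stable rule&0.9999&0.9950&0.9500&0.8430\\ \hline
A-criterion, best stable rule&0.9982&0.9405&0.6220&0.2503\\ \hline
\end{tabular}
\end{center}
\caption{The share of the optimal gain as $\alpha\to0$, for $J=I$. The first row is $\sqrt{\xi'(0)/\xi(1)}$. The other rows are $\int_0^1\sqrt{\xi'(t)/\xi(1)}\,dt$.}\label{table1}
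\end{table}

\begin{thebibliography}{99}
\bibitem[Addario-Berry and Maillard(2020)]{addario2020} L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2, 2020.
\bibitem[Allen-Zhu et al.(2021)]{allen2021} Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Mathematical Programming}, 186, 2021.
\bibitem[Chatterjee(2005)]{chatterjee2005} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.
\bibitem[Dumitriu and Paquette(2018)]{dumitriu2018} I. Dumitriu and E. Paquette. Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices: Theory and Applications}, 7, 2018.
\bibitem[El Alaoui et al.(2021)]{ams2021} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Annals of Probability}, 49, 2021. Numbering as in arXiv:2001.00904.
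\bibitem[Erba et al.(2023)]{erba2023} V. Erba, F. Krzakala, R. P\'erez and L. Zdeborov\'a. Statistical mechanics of the maximum-average submatrix problem. arXiv:2303.05237, 2023.
\bibitem[Gamarnik and Sudan(2017)]{gamarnik2017} D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. \emph{Annals of Probability}, 45, 2017.
\bibitem[Huang and Sellke(2025)]{huang2025} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Communications on Pure and Applied Mathematics}, 78, 2025.
\bibitem[Huang et al.(2026)]{hss2026} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.
\bibitem[Jones et al.(2023)]{jones2023} C. Jones, K. Marwaha, J. S. Sandhu and J. Shi. Random Max-CSPs inherit algorithmic hardness from spin glasses. In \emph{Innovations in Theoretical Computer Science}, 2023.
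\bibitem[Kiefer(1974)]{kiefer1974} J. Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Annals of Statistics}, 2, 1974.
\bibitem[K{\i}z{\i}lda\u{g} and Li(2026)]{kizildag2026} E. C. K{\i}z{\i}lda\u{g} and S. Li. Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591, 2026.
\bibitem[Madan et al.(2019)]{madan2019} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. In \emph{Conference on Learning Theory}, 2019.
\bibitem[Montanari(2019)]{montanari2019} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In \emph{Foundations of Computer Science}, 2019.
\bibitem[Mourrat(2025)]{mourrat2025} J.-C. Mourrat. Un-inverting the Parisi formula. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 2025.
\bibitem[Nourdin et al.(2014)]{nourdin2014} I. Nourdin, G. Peccati and F. Viens. Comparison inequalities on Wiener space. \emph{Stochastic Processes and their Applications}, 124, 2014.
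\bibitem[Peccati and Turchi(2023)]{peccati2023} G. Peccati and N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. \emph{Stochastic Processes and their Applications}, 158, 2023.
\bibitem[Sellke(2024)]{sellke2024} M. Sellke. Optimizing mean field spin glasses with external field. \emph{Electronic Journal of Probability}, 29, 2024.
\bibitem[Singh and Xie(2020)]{singh2020} M. Singh and W. Xie. Approximation algorithms for D-optimal design. \emph{Mathematics of Operations Research}, 45, 2020.
\bibitem[Subag(2021)]{subag2021} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Communications on Pure and Applied Mathematics}, 74, 2021.
\bibitem[Wang et al.(2017)]{wang2017} Y. Wang, A. W. Yu and A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. \emph{Journal of Machine Learning Research}, 18, 2017.
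\bibitem[Yang et al.(2026)]{yang2026} M. Yang, W. Zheng, J. Stufken, M.-C. Chang, T. Tian and X. Wang. Nearly optimal subdata selection. arXiv:2604.23930, 2026.
\bibitem[Zheng et al.(2023)]{zheng2023} W. Zheng, T. Tian and X. Wang. Batch mode active learning for efficient parameter estimation. arXiv:2304.02741, 2023.
\end{thebibliography}

\end{document}
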